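\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Why Do the Order Parameters Follow Their ODEs?\\ A Short Proof for the Compositional RL Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Sarao Mannelli and Saxe model shaping with a student that combines $K$ perceptrons on Gaussian inputs and is rewarded only after $T$ correct choices. Their main result is that its order parameters follow explicit ordinary differential equations (ODEs) as the input dimension $N$ grows. We give a short, self-contained proof, with and without spherical normalisation. For fixed $K$, $T$ and learning rates, the error on bounded time intervals is of the order of the initial error plus $N^{-1/2}$. The initial student may be any one whose output field is neither zero nor exactly opposed to the teacher's. The mean of one random vector gives all the equations, one scalar identity keeps their solution away from singularities, and one linear inequality gives concentration. For spherical dynamics with positive contexts and fixed accuracy thresholds, we also derive the learning times of both curricula from a single formula, with relative error $O(1/T)$.
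\end{abstract}

\section{Introduction}

An animal that is rewarded only for a complete, correct behaviour may wait a long time for its first reward. Shaping shortens the wait by teaching the parts first. \citet{lee} turned this idea into a solvable model of reinforcement learning (RL), in which a few order parameters summarise the state of a large network. Their comparison of curricula rests on the statement that these parameters obey a closed system of ODEs in high dimension (their Eqs.~7--9). They number no theorem, and we take this statement, their first listed contribution, to be the main one.

Their derivation evaluates Gaussian averages for each kind of order parameter and refers to \citet{goldt} for concentration. That reference treats smooth activations. Here the choices are signs, the reward is an indicator, and the resulting vector field is not Lipschitz everywhere. A complete proof has to deal with these features as well as compute the drift.

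The aim of this paper is to do both with as little machinery as possible. Beyond elementary calculus and probability, the proof of the ODE limit uses only Peano's theorem that a continuous vector field has local solutions.

\subsection*{Main contributions}
\begin{itemize}
\item We prove the ODE limit for all fixed $K,T\ge1$, uniformly on bounded time intervals and with a rate, from any initial student that is neither zero nor exactly opposed to the teacher (Theorem~\ref{thm:ode}). No concentration theorem is quoted.
\item We show that the same argument covers the spherical dynamics, on which the comparison of curricula is based.
\item For spherical dynamics with positive contexts and fixed thresholds, we obtain the large-$T$ times of primitive, compositional and vanilla learning from one integral, for every $K$ (Theorem~\ref{thm:time}).
\end{itemize}

\subsection*{Related Work}

\textbf{Order parameter equations} for online learning are a classical tool of statistical physics \citep{saad}. \citet{patel} derived them for a single RL perceptron, described the derivation as heuristic, and anticipated that it could be made rigorous. The method has since been applied to multistage training \citep{multistage}. We use the same elementary identity as \citet{lee} to remove the indicator of a correct choice.

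The closest \textbf{proof of self-averaging} is that of \citet{reents}. They assume that the ODE has a solution near which its vector field is Lipschitz, and they bound the mean squared error recursively. That idea is theirs, as is its combination with freezing the process away from the solution; our concentration step is a shortened form of their argument. Stopping a process on leaving a tube is also standard in the differential equation method \citep{darling,warnke}. Other routes use a coupling argument for bounded activations with two bounded derivatives \citep{goldt}, or a martingale problem with locally Lipschitz coefficients \citep{benarous}.

The \textbf{learning timescales} below were predicted by \citet{lee}, using a separate approximation for each stage and taking $K=2$ for vanilla training. Our derivation is an application of Laplace's method at an endpoint.

\section{Primitives and Their Composition}

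Fix integers $K,T\ge1$, learning rates $\eta_w>0$ and $\eta_v\ge0$, and a nonzero teacher context $V^*\in\R^K$. We write $|\cdot|$ for the Euclidean norm and set $\sign(0)=1$.

\paragraph{Primitives.}
Primitive $k$ has a fixed nonzero teacher $W_k^*\in\R^N$ and a student $W_k\in\R^N$. Each episode supplies fresh independent inputs $x_{k,t}\sim\mathcal N(0,\mathrm{Id}_N)$, for $k\le K$ and $t\le T$.

\paragraph{Compositional Task.}
The student also has a context $V\in\R^K$. Its choices and the teacher's are
\[
y_t=\sign\Big(\sum_kV_k\,W_k\cdot x_{k,t}\Big),\qquad
y_t^*=\sign\Big(\sum_kV_k^*\,W_k^*\cdot x_{k,t}\Big).
\]
The reward $I$ equals $1$ if $y_t=y_t^*$ for every $t$, and $0$ otherwise. The update after an episode is
\begin{equation}\label{eq:update}
\Delta W_k=\frac{\eta_w}{\sqrt N}V_kg_k,\qquad
\Delta V_k=\frac{\eta_v}{N}\,\frac{W_k\cdot g_k}{\sqrt N},\qquad
\text{where}\quad g_k=\frac IT\sum_{t=1}^Ty_tx_{k,t}.
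\end{equation}
Training one primitive alone is the case $K=1$, $V=V^*=1$, $\eta_v=0$.

In the \textit{spherical} model, $|W_k^*|^2=|W_k|^2=N$ and $|V^*|=|V|=1$. The student's vectors are rescaled to these lengths after each update, and an update that would produce a zero vector is skipped.

\section{Learning Dynamics of the Two Curricula}

The \textit{state} is $m=(Q_k,R_k,S_k,V_k)_{k\le K}$, where
\[
Q_k=\frac{|W_k|^2}{N},\qquad R_k=\frac{W_k\cdot W_k^*}{N},\qquad S_k=\frac{|W_k^*|^2}{N}.
\]
We write $m^n$ for its value after $n$ episodes. The state determines the sizes $a,b$ of the two output fields, their correlation $\rho$, and the probability $P$ of a correct choice:
\[
a=\Big(\sum_kV_k^2Q_k\Big)^{1/2},\quad
b=\Big(\sum_kV_k^{*2}S_k\Big)^{1/2},\quad
\rho=\frac{\sum_kV_kV_k^*R_k}{ab},\quad
P=1-\frac{\arccos\rho}{\pi}.
\]
With the abbreviations
\[
\alpha=\frac{P^{T-1}}{\sqrt{2\pi}},\qquad
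\beta=\frac{\eta_w^2P^T}{T},\qquad
A_k=\frac{V_kQ_k}{a}+\frac{V_k^*R_k}{b},\qquad
B_k=\frac{V_kR_k}{a}+\frac{V_k^*S_k}{b},
\]
the equations of \citet{lee}, in the time $z=n/N$, are
\begin{equation}\label{eq:ode}
\frac{dQ_k}{dz}=2\eta_w\alpha V_kA_k+\beta V_k^2,\qquad
\frac{dR_k}{dz}=\eta_w\alpha V_kB_k,\qquad
\frac{dV_k}{dz}=\eta_v\alpha A_k,
\end{equation}
with $S_k$ constant. In the spherical model $Q_k=S_k=a=b=1$, and the equations are
\begin{equation}\label{eq:sphere}
\frac{dR_k}{dz}=\eta_w\alpha V_kV_k^*(1-R_k^2)-\frac\beta2V_k^2R_k,\qquad
\frac{dV_k}{dz}=\eta_v\alpha\,(V_k^*R_k-\rho V_k).
\end{equation}
The last display of their Appendix~B omits the factor $-R_k/2$ and the $1/\pi$ in $P$. For $K=1$, Eq.~\ref{eq:sphere} agrees with their Appendix~C.1.

Call a state \textit{admissible} if $a>0$, $\rho>-1$, and $S_k>0$ and $R_k^2\le Q_kS_k$ for all $k$. The last two conditions are automatic for states that come from weights.

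\begin{theorem}\label{thm:ode}
From every admissible $m(0)$, Eq.~\ref{eq:ode} has a unique admissible solution $m(z)$, $z\ge0$. For every $Z>0$ there is a constant $C$, depending only on $Z$, $m(0)$ and the fixed parameters, with the following property. Take any $N$ and any teachers and initial weights with $|m^0-m(0)|\le1$, and put $\delta=(|m^0-m(0)|^2+1/N)^{1/2}$. Then, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:main}
\Pr\Big(\max_{n\le NZ}|m^n-m(n/N)|>\varepsilon\Big)\le\frac{C\delta^2}{\varepsilon^2},
\qquad
\max_{n\le NZ}\E\,|m^n-m(n/N)|\le C\delta.
\end{equation}
The same holds for the spherical model and Eq.~\ref{eq:sphere}, from every admissible spherical state.
\end{theorem}

The proof is in Appendix~\ref{app:ode}. Random initial weights and teachers are covered by conditioning on them. If $m^0\to m(0)$ in probability, then the state and the generalisation error $1-P$ converge in probability, uniformly on $[0,Z]$. The excluded starting points are degenerate. At $a=0$ the equations are undefined. A student started exactly at $\rho=-1$ is almost surely never rewarded; the right-hand sides vanish there, so it follows the constant solution.

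We now turn to learning times in the spherical model. Let $(R^0,V^0)$ be the initial condition of Eq.~\ref{eq:sphere}, and let $\rho_0,P_0,D_0$ be the initial values of $\rho$, $P$ and
\begin{equation}\label{eq:D}
D=\eta_w\sum_k(V_kV_k^*)^2(1-R_k^2)+\eta_v\sum_k(V_k^*R_k-\rho V_k)^2 .
\end{equation}

\begin{theorem}\label{thm:time}
Fix $K$, rates $\eta_w,\eta_v>0$, unit vectors $V^0,V^*$ with positive entries, overlaps $R_k^0\in[0,1)$, and a target $r\in(\rho_0,1)$. For all large $T$ the solution of Eq.~\ref{eq:sphere} reaches $\rho=r$, and it first does so at time
\begin{equation}\label{eq:time}
\tau=\frac{\pi\sqrt{2\pi(1-\rho_0^2)}}{D_0}\,\frac{P_0^{\,2-T}}{T-2}\,\big(1+O(1/T)\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:time}. Each stage of training is a substitution into Eq.~\ref{eq:time}. Below, $\simeq$ denotes equality up to a factor $1+O(1/T)$, and
\[
\gamma=V^0\cdot V^*,\qquad \kappa=\sum_k(V_k^0V_k^*)^2 .
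\]

\subsection{Pre-training the Primitives}

\underline{\textit{Learning one primitive.}} Take $K=1$, $V=V^*=1$ and $R^0=0$, so that $\eta_v$ plays no role. Any fixed expert level $R_0\in(0,1)$ is reached at
\[
\tau_{\rm primitive}\simeq\frac{\pi\sqrt{2\pi}}{\eta_w}\,\frac{2^{T-2}}{T-2}.
\]

\noindent\underline{\textit{Combining the primitives.}} Now start from $R_k^0=R_0$ for all $k$. Then $P_0=1-\arccos(R_0\gamma)/\pi>1/2$, and any fixed target $r\in(R_0\gamma,1)$ is reached at
\[
\tau_{\rm composition}\simeq
\frac{\pi\sqrt{2\pi(1-R_0^2\gamma^2)}}{\eta_w\kappa(1-R_0^2)+\eta_vR_0^2(1-\gamma^2)}\,
\frac{P_0^{\,2-T}}{T-2}.
\]
These two formulas have the dependence on $T$ predicted in Eqs.~11--12 of \citet{lee}.

\subsection{Training Without a Curriculum}

Vanilla training starts from $R_k^0=0$ for all $k$. Hence $P_0=1/2$, $D_0=\eta_w\kappa$, and
\[
\tau_{\rm vanilla}\simeq\frac{\pi\sqrt{2\pi}}{\eta_w\kappa}\,\frac{2^{T-2}}{T-2}.
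\]
For $K=2$ this is their Eq.~18. The cooperation between primitives that they call the multiplicative effect appears here as the sum defining $\kappa$.

\section{The Effect of the Curriculum on Learning Speed}

Suppose that the primitives are trained one after another. Since $P_0>1/2$ after pre-training, the composition stage takes an exponentially small fraction of the total time. Under the assumptions of Theorem~\ref{thm:time},
\[
\frac{\tau_{\rm vanilla}}{K\tau_{\rm primitive}+\tau_{\rm composition}}\simeq\frac1{K\kappa}.
\]
For long episodes, pre-training is therefore faster if $K\kappa<1$ and slower if $K\kappa>1$. As $\gamma^2/K\le\kappa\le\gamma^2$, the limiting gain lies between $1/(K\gamma^2)$ and $1/\gamma^2$. It is large when the initial context is poorly aligned with the teacher's, but it stays bounded as $T$ grows.

\section{Why is the proof simpler?}

The shortest earlier route that we know would combine the averages of \citet{lee} with the theorem of \citet{reents}, after checking its hypotheses. Appendix~\ref{app:ode} simplifies both ingredients and supplies the check.

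First, stacking the blocks $V_kW_k$ turns the student into one perceptron, and every update is linear in the vector $g=(g_k)_k$. The mean of $g$ follows from symmetry. This replaces the joint law of the primitive and compositional fields, the table of averages, and the three separate derivations.

Second, we stop the process as soon as its error $e$ exceeds $\varepsilon$, and follow $|e|^2+1/N$. This quantity obeys a linear recursion. The tail bound then needs none of the splitting into near and far states, the Chebyshev estimate for the far states, or the nonlinear integral inequality of \citet{reents}. It is also uniform in time without any maximal inequality.

Third, the general theorems assume a Lipschitz drift, which fails here at $a=0$ and $\rho=\pm1$. One observation handles all three cases: the noise in the updates gives the student a component orthogonal to the teacher. It even allows a start at $\rho=1$, where the Lipschitz hypothesis is false.

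\section{Discussion}

Theorem~\ref{thm:ode} keeps $K$, $T$ and the time horizon fixed as $N\to\infty$, as in the original statement. Theorem~\ref{thm:time} takes $T\to\infty$ afterwards, with fixed learning rates and thresholds, whereas the simulations of \citet{lee} let the expert level depend on $T$. We make no claim about their closed-form approximations to whole learning curves or their numerical results on injected noise. A natural next question is how fast $T$ may grow with $N$ before the ODE description fails.

\appendix

\section{Proof of the ODE Limit}\label{app:ode}

Write Eq.~\ref{eq:ode} as $m'=F(m)$. The positive constants $c,C$ may change from line to line and do not depend on $N$, $n$ or $\varepsilon$. We write $\|X\|=(\E|X|^2)^{1/2}$.

\paragraph{One episode.}
Fix weights with an admissible state $m$. Put $w_k=W_k/\sqrt N$ and $w_k^*=W_k^*/\sqrt N$, and form the following vectors in $\R^{KN}$:
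\[
u=(V_kw_k/a)_k,\qquad u^*=(V_k^*w_k^*/b)_k,\qquad x_t=(x_{k,t})_k,\qquad g=(g_k)_k .
\]
Then $u,u^*$ are unit vectors with $u\cdot u^*=\rho$, and $y_t=\sign(u\cdot x_t)$, $y_t^*=\sign(u^*\cdot x_t)$. Rotation invariance in a plane containing $u$ and $u^*$ gives $\Pr(y_t=y_t^*)=P$. The part of $x_t$ orthogonal to $u$ is centred and independent of $y_t$, so $\E[y_tx_t]=\sqrt{2/\pi}\,u$, and likewise for the teacher. Since
\[
Iy_t=\tfrac12(y_t+y_t^*)\prod_{s\ne t}\mathbf 1\{y_s=y_s^*\},
\]
independence of the time steps gives
\begin{equation}\label{eq:mean}
\E g=\alpha\,(u+u^*).
\end{equation}
In particular $\E[w_k\cdot g_k]=\alpha A_k$ and $\E[w_k^*\cdot g_k]=\alpha B_k$. By Eq.~\ref{eq:update}, the exact increments are
\begin{equation}\label{eq:inc}
N\Delta Q_k=2\eta_wV_k\,w_k\cdot g_k+\eta_w^2V_k^2\frac{|g_k|^2}{N},\quad
N\Delta R_k=\eta_wV_k\,w_k^*\cdot g_k,\quad
N\Delta V_k=\eta_v\,w_k\cdot g_k .
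\end{equation}
For a fixed vector $v$ we have $|v\cdot g_k|\le T^{-1}\sum_t|v\cdot x_{k,t}|$, so $\|v\cdot g_k\|\le|v|$. The quadratic term satisfies
\[
\Big\|\frac{|g_k|^2}{N}-\frac IT\Big\|
=\Big\|\frac I{T^2}\sum_{s,t}y_sy_t\Big(\frac{x_{k,s}\cdot x_{k,t}}{N}-\mathbf 1\{s=t\}\Big)\Big\|
\le\sqrt{\frac2N},
\]
because each bracket has mean square at most $2/N$. As $\E I=P^T$, we obtain, uniformly on bounded sets of admissible states,
\begin{equation}\label{eq:step}
|\E\Delta m-F(m)/N|\le CN^{-3/2},\qquad \E|\Delta m|^2\le CN^{-2}.
\end{equation}

\paragraph{The ODEs.}
We show that solutions exist for all time, stay admissible, and satisfy
\begin{equation}\label{eq:gap}
1-\rho(z)^2\ge cz\qquad(0\le z\le Z).
\end{equation}
Set $P=1$ when $\rho>1$. Then $F$ is continuous on the open set $U$ where $a^2>0$, $\rho>-1$ and all $S_k>0$. By Peano's theorem there is a solution in $U$; take any one, on its maximal interval $[0,z_1)$.

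Let $G_k=Q_k-R_k^2/S_k$, which represents the squared length of the part of $w_k$ orthogonal to $w_k^*$. The terms containing $V_k^*$ cancel in its derivative, leaving
\[
G_k'=\frac{2\eta_w\alpha V_k^2}{a}\,G_k+\beta V_k^2 .
\]
This equation is linear, with nonnegative coefficients and $G_k(0)\ge0$. Hence $G_k(z)\ge\int_0^z\beta V_k^2\ge0$, and the solution is admissible. Cauchy--Schwarz gives $a^2\rho^2\le\sum_kV_k^2R_k^2/S_k$, so
\begin{equation}\label{eq:Gamma}
a^2(1-\rho^2)\ \ge\ \sum_kV_k^2G_k\ \ge\ \Gamma(z):=\sum_kV_k(z)^2\int_0^z\beta V_k^2 .
\end{equation}

Admissibility gives $|A_k|\le2\sqrt{Q_k}$ and $|B_k|\le2\sqrt{S_k}$. Thus $H=\sum_k(Q_k+V_k^2)$ satisfies $H'\le CH$, and $m,m'$ are bounded on bounded intervals. In particular $m$ has a limit at $z_1$ if $z_1<\infty$. Moreover $(|V|^2)'=2\eta_v\alpha a(1+\rho)\ge0$, so $|V|\ge|V(0)|>0$. Since $\beta>0$ on $[0,z_1)$, it follows that $\Gamma(z)>0$ for every finite $z\in(0,z_1]$. By Eq.~\ref{eq:Gamma}, the limit at a finite $z_1$ would lie in $U$, contradicting maximality. So $z_1=\infty$.

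Finally, $\Gamma(z)/z$ is continuous and positive on $(0,Z]$, and tends to $\beta(0)\sum_kV_k(0)^4>0$ at zero. As $a$ is bounded, Eq.~\ref{eq:gap} follows.

\paragraph{Concentration.}
Choose $\varepsilon_0\in(0,1]$ so that the closed $2\varepsilon_0$-neighbourhood of $m([0,Z])$ lies in $U$. On this neighbourhood $\rho$ is smooth, and $F$ is a smooth function of the pair $(m,P)$. For $\theta,\phi\in[0,\pi]$, concavity of the sine gives
\[
|\cos\phi-\cos\theta|=2\sin\frac{\theta+\phi}2\,\sin\frac{|\theta-\phi|}2\ge\sin\theta\,\frac{|\theta-\phi|}{\pi}.
\]
In other words, $|P(\hat\rho)-P(\rho)|\le|\hat\rho-\rho|/\sqrt{1-\rho^2}$. By Eq.~\ref{eq:gap}, every admissible $\hat m$ within $2\varepsilon_0$ of $m(z)$ therefore satisfies
\begin{equation}\label{eq:lip}
|F(\hat m)-F(m(z))|\le Cz^{-1/2}\,|\hat m-m(z)|\qquad(0<z\le Z).
\end{equation}

For the tail bound we may assume that $\varepsilon\le\varepsilon_0$ and that $N$ is large, since the other cases follow by enlarging $C$. Put
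\[
e_n=m^n-m(n/N),\qquad Y_n=|e_n|^2+\frac1N,\qquad \ell_n=\int_{n/N}^{(n+1)/N}\frac{dz}{\sqrt z}.
\]
For $n+1\le NZ$ we have $1/N\le\sqrt Z\,\ell_n$, and these $\ell_n$ sum to at most $2\sqrt Z$. Let $\E_n$ denote expectation given the first $n$ episodes. If $|e_n|\le\varepsilon$, then $m^n$ is admissible and $|m^n-m(z)|\le|e_n|+C/N\le2\varepsilon_0$ for $z\in[n/N,(n+1)/N]$. Eqs.~\ref{eq:step} and \ref{eq:lip} then give
\begin{align*}
|\E_n(e_{n+1}-e_n)|&\le\int_{n/N}^{(n+1)/N}|F(m^n)-F(m(z))|\,dz+CN^{-3/2}\le C\ell_n\sqrt{Y_n},\\
\E_n|e_{n+1}-e_n|^2&\le CN^{-2}\le C\ell_nY_n .
\end{align*}
Expanding the square $|e_n+(e_{n+1}-e_n)|^2$ yields
\begin{equation}\label{eq:rec}
\E_nY_{n+1}\le(1+C\ell_n)\,Y_n .
\end{equation}
Freeze $Y_n$ at the first $n$ with $|e_n|>\varepsilon$. The frozen sequence satisfies Eq.~\ref{eq:rec} at every step, so its value at $\lfloor NZ\rfloor$ has mean at most $e^{2C\sqrt Z}\,Y_0=e^{2C\sqrt Z}\delta^2$. That value exceeds $\varepsilon^2$ if freezing has occurred. Markov's inequality gives the first bound in Eq.~\ref{eq:main}.

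Every admissible $m(0)$ is realised by weights when $N\ge2$, and the bound applies to every admissible solution from $m(0)$. Two such solutions are limits of the same process, so they coincide.

\paragraph{The bound in mean.}
At any state, Eq.~\ref{eq:inc} and Gaussian moments give $(\E_n|\Delta H|^2)^{1/2}\le CH/N$; this uses only $|Iy_t|\le1$. Thus $\|H(m^n)\|\le(1+C/N)^nH(m^0)$. Since $|m^n|\le C(1+H(m^n))$, we get $\|e_n\|\le C$ for $n\le NZ$. The tail bound now gives
\[
\E|e_n|\le\int_0^1\min(1,C\delta^2/\varepsilon^2)\,d\varepsilon+\|e_n\|\Pr(|e_n|>1)^{1/2}\le C\delta .
\]

\paragraph{The spherical case.}
Rescaling acts on states by $\Pi:(Q_k,R_k,V_k)_k\mapsto(1,R_k/\sqrt{Q_k},V_k/|V|)_k$. Let $\Delta m$ be the increment before rescaling, and $m^+$ the next spherical state. Then
\[
|m^+-m|\le C|\Delta m|,\qquad |m^+-m-\nabla\Pi(m)\Delta m|\le C|\Delta m|^2 .
\]
This is Taylor's theorem when $|\Delta m|\le1/2$, and otherwise holds because spherical states are bounded. So Eq.~\ref{eq:step} holds for $m^+-m$, with drift $\nabla\Pi\,F$. Its components are $F_{R_k}-R_kF_{Q_k}/2$ and $F_{V_k}-V_k\sum_iV_iF_{V_i}$, which are the right-hand sides of Eq.~\ref{eq:sphere}.

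Regard Eq.~\ref{eq:sphere} as a system in $(R,V)\in\R^{2K}$, with $\rho=\sum_kV_kV_k^*R_k$ and $U=\{\rho>-1\}$. With $G_k=1-R_k^2$, it gives
\[
(1-|V|^2)'=-2\eta_v\alpha\rho\,(1-|V|^2),\qquad
G_k'=-(2\eta_w\alpha V_kV_k^*R_k+\beta V_k^2)\,G_k+\beta V_k^2 .
\]
These linear equations preserve $|V|=1$ and $G_k\ge0$. The state and the coefficient of $G_k$ are therefore bounded, and $G_k(z)\ge e^{-Cz}\int_0^z\beta V_k^2$. Thus Eq.~\ref{eq:Gamma} holds with $e^{-Cz}\Gamma$ in place of $\Gamma$. Global existence, Eq.~\ref{eq:gap}, concentration and uniqueness follow as before. So does the bound in mean, since $e_n$ is now bounded. This proves Theorem~\ref{thm:ode}. \qed

\section{Asymptotics of the Learning Time}\label{app:time}

\paragraph{A change of clock.}
Put $ds=\alpha\,dz$, and let a dot denote $d/ds$. Since $\beta/\alpha=O(1/T)$, Eq.~\ref{eq:sphere} becomes
\begin{equation}\label{eq:clock}
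\dot R_k=\eta_wV_kV_k^*(1-R_k^2)+O(1/T),\qquad
\dot V_k=\eta_v(V_k^*R_k-\rho V_k),
\end{equation}
uniformly over admissible spherical states. Differentiating $\rho=\sum_kV_kV_k^*R_k$ and using $|V|=1$ gives $\dot\rho=D+O(1/T)$, with $D$ as in Eq.~\ref{eq:D}.

\paragraph{Reaching the target.}
First drop the $O(1/T)$ term. The resulting polynomial system preserves $|V|=1$ and $|R_k|<1$. As long as $V_k>0$, the overlap $R_k$ increases and
\[
\dot V_k\ge\eta_v(V_k^*R_k-V_k)\ge-\eta_vV_k .
\]
Hence $V_k$ stays positive, $R_k$ increases to a limit $R_k^\infty>0$, and $\liminf V_k\ge V_k^*R_k^\infty>0$. The equation for $R_k$ then forces $R_k^\infty=1$, so $\liminf\rho\ge\sum_kV_k^{*2}=1$. Choose $s_1$ with $\rho(s_1)>r$. On $[0,s_1]$ this solution has $D>0$ and $0\le\rho<1$.

By Gronwall's inequality, the solution of Eq.~\ref{eq:clock} stays within $O(1/T)$ of this one while $s\le s_1$. For large $T$ it therefore satisfies $\dot\rho\ge c$ and $0\le\rho\le1-c$ there, with $c>0$ independent of $T$. In particular $P\ge1/2$, so the clock reaches $s_1$ at a finite $z$, and $\rho$ passes through $r$ before then.

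\paragraph{The integral.}
We have $\dot P=\dot\rho/(\pi\sqrt{1-\rho^2})\ge c/\pi$, so $P$ can serve as the variable of integration. With $P_1=1-\arccos(r)/\pi>P_0$,
\[
\tau=\int_{P_0}^{P_1}h\,P^{1-T}\,dP,\qquad h=\frac{\pi\sqrt{2\pi(1-\rho^2)}}{\dot\rho}.
\]
The state moves at bounded speed in $s$, and $s\le\pi(P-P_0)/c$. Hence $h=h_0+O(P-P_0)+O(1/T)$, where $h_0=\pi\sqrt{2\pi(1-\rho_0^2)}/D_0$. Finally,
\[
\int_{P_0}^{P_1}P^{1-T}\,dP=\frac{P_0^{2-T}-P_1^{2-T}}{T-2},\qquad
\int_{P_0}^{\infty}(P-P_0)P^{1-T}\,dP=\frac{P_0^{3-T}}{(T-2)(T-3)} .
\]
The term in $P_1$ is exponentially small relative to the term in $P_0$, and the second integral is $O(1/T)$ times the first. This gives Eq.~\ref{eq:time} and proves Theorem~\ref{thm:time}. \qed

\end{document}
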